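# Multi-Robot Path Planning on Dedicated Lanes: Tractable Feasibility, Intractable Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-robot path planning when each group of interchangeable robots has its own two-way roads and different groups share only intersections. If robots move one at a time, deciding whether a group can reach a vertex is known to be PSPACE-complete, already for two groups on a planar graph. We show that concurrent motion, including rotation along fully occupied cycles, removes this hardness. Reachability and feasibility are then decidable in polynomial time, for any graph, number of groups, and number of empty vertices. A feasible instance with $n$ robots and $N$ vertices has a plan of at most $8nN$ steps, and some instances need $\Omega(N^2)$ steps. In contrast, optimizing any of the four standard time and distance objectives is NP-complete, even for two groups on a planar graph.

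**Index Terms:** multi-robot path planning, dedicated lanes, planar graphs, matroid intersection, NP-hardness.

## I. Introduction

In this paper, we determine what happens to multi-robot path planning when groups of robots never share a road. Each edge of an undirected graph is reserved for one group, and each group must move to its goal set without collisions. We ask whether one can efficiently decide that a plan exists, how long a plan must be, and whether an optimal plan becomes easy to find.

**Motivation and related work.** Yu [1] proved that optimal planning on planar graphs is NP-hard for four objectives, and that two groups suffice for the time objectives. He traced the difficulty to groups competing for the same channels and recommended engineering the environment to reduce path sharing. Dedicated lanes are the limiting case of this advice.

Such lanes appear to endanger even feasibility. Without access restrictions, feasibility is in P for both single moves [2] and concurrent moves [3]; see [4] for recent bounds on plan length. With dedicated lanes and single moves, one obtains Hearn's Subway Shuffle [5], which is PSPACE-complete [6]. So is $1\times1$ Rush Hour with fixed blocks [7], in which one group owns the horizontal edges of a grid graph and another owns the vertical edges. Coordinating single forward moves along given paths is also NP-hard [8].

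The closest positive result is due to Ito et al. [9]. In our language, they give each robot a set of permitted vertices and reconfigure a fully occupied graph by swapping neighbors. They prove this PSPACE-complete on complete graphs, and solve it on trees using a strict form of Hall's condition. They leave open whether polynomially many swaps suffice on trees. We show that their condition governs *all* graphs once rotations are also allowed.

Hardness of optimal planning without access restrictions now extends to trees [10] and, for total time, to a single group [11]. Routing labeled tokens with one move each is hard even when solutions can use edge-disjoint routes [12].

**Contributions.** Our main result is that, under the concurrent motion model of [1], feasibility on dedicated lanes is in P. The reason is a product structure. Up to relabeling within groups, each robot has a territory, and *every* placement of the robots on distinct vertices of their territories is reachable. Our plans have length linear in the sum, over the robots, of the sizes of their road networks. This is tight in the worst case.

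It follows that $1\times1$ Rush Hour with fixed blocks falls from PSPACE-complete to P under this motion model. The same proof gives a quadratic answer to the question of [9]. Finally, all four optimization problems of [1] remain NP-complete for two groups on dedicated lanes in a planar graph.

**Organization.** Section II defines the problems. Section III treats feasibility and plan length, and Section IV treats optimality. Section V concludes.

## II. Path Planning on Dedicated Lanes: Basic and Optimal Formulations

### A. The dedicated-lane problem

Let $G=(V,E)$ be a simple undirected graph with $N$ vertices. A set $R$ of $n$ robots is partitioned into *groups*. Each group has a subgraph of $G$, its *network*, and $G_r=(V_r,E_r)$ denotes the network of the group of $r$. We discard vertices that lie in no network and put
$$L=\sum_{r\in R}|V_r|,\qquad\text{so that}\qquad N\le L\le nN.$$

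A *configuration* is an injective map $x:R\to V$ with $x(r)\in V_r$. In a *step* from one configuration to another, each robot $r$ stays or traverses one edge of $E_r$. A robot may thus enter a vertex that is being vacated, and a fully occupied cycle may rotate.

A *plan* is a sequence of steps in which no two robots exchange positions (a *head-on collision*). A *relaxed plan* may contain such exchanges. Two configurations are *equivalent* if each group occupies the same vertex set in both.

**Problem 1 (Dedicated-lane multi-robot path planning, DMPP).** Given $G$, groups with pairwise edge-disjoint networks, and configurations $x_I,x_G$, find a plan from $x_I$ to a configuration equivalent to $x_G$.

**Lemma 1.** *In a DMPP instance, a relaxed plan can be converted in polynomial time into a plan with the same start, the same length, and an equivalent final configuration.*

*Proof.* Keep the two executions equivalent, step by step. Each robot copies the move made from its current vertex in the relaxed plan, but stays if that move is part of an exchange. Exchanging robots use the same edge and so belong to the same group. Omitting the exchange therefore preserves equivalence. ∎

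### B. Optimal formulations

The *arrival time* of a robot is the last step in which it moves, or $0$ if it never moves. Its *distance* is the number of its moves. The four objectives are the sum of the arrival times (*total time*), their maximum (*makespan*), the *total distance*, and the *maximum distance*. Each decision problem asks for a solution of value at most a given integer.

## III. Tractability of Feasibility

The goal of this section is the following result.

**Theorem 1.** *For a DMPP instance, one can decide in polynomial time whether it is feasible, and whether some robot of a given group can reach a given vertex. A feasible instance has a plan with at most $8L$ steps, computable in polynomial time.*

We derive it from a structure theorem for relaxed plans, which does not require disjoint networks.

**Theorem 2.** *For arbitrary undirected networks and a configuration $x_I$, one can compute sets $S_r\subseteq V_r$ in polynomial time with the following property. A configuration $x$ is reachable from $x_I$ by a relaxed plan if and only if $x(r)\in S_r$ for every $r$. In that case, a relaxed plan with at most $8L$ steps is computable in polynomial time. If no vertex is empty, each of its steps can be taken to rotate a single cycle, where an exchange counts as a cycle of length two.*

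### A. From matchings to motion: a sketch

We first delete positions that a robot cannot occupy for simple reasons of matching or connectivity. The instance then splits into independent blocks. In each block, all robots but one can choose an edge of their own networks so that the chosen edges form a spanning tree.

Suppose that each of these robots stands at an end of its edge. Then the remaining robot can travel freely: each edge it traverses closes a cycle with the tree, and that cycle rotates. The main work is to reach this situation from an arbitrary configuration. We do so by passing the role of the free robot around in a depth-first search.

### B. From matchings to motion: the details

*Filling the graph.* Put a *dummy* robot on each empty vertex, with the complete graph on $V$ as its network. A relaxed step of the real robots extends to the dummies by sending them to the vertices left empty. Conversely, erasing the dummies from a relaxed plan leaves a relaxed plan. We may therefore treat configurations as bijections.

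*Pruning.* Start with $S_r=V_r$ for all robots, including dummies. Call $x$ *admissible* if $x(r)\in S_r$ for all $r$. Apply the following rules until neither changes a set.

- (a) Delete $v$ from $S_r$ if no admissible configuration puts $r$ at $v$.
- (b) Replace $S_r$ by the vertex set of the component of $G_r[S_r]$ containing $x_I(r)$.

Rule (a) is a bipartite matching test, familiar from all-different constraints [13]. At most $N^2$ deletions occur, so pruning takes polynomial time.

**Lemma 2.** *After pruning, every configuration reachable from $x_I$ by a relaxed plan is admissible. So is every configuration $x$ with $x(r)\in S_r$ for all real robots $r$.*

*Proof.* Suppose all reachable configurations are admissible before a rule is applied. Rule (a) preserves this. Every trajectory of $r$ is a walk in $G_r[S_r]$ from $x_I(r)$, so rule (b) preserves it too.

For the second claim, $x$ is admissible initially, and its positions for real robots are never deleted. Rule (a) cannot delete a position used by an admissible configuration, and rule (b) never affects a dummy. Hence $x$ remains admissible. ∎

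*Blocks.* Consider the bipartite graph joining each robot $r$ to the vertices in $S_r$. Call a component of it a *block*, and let $B$ be its robots and $W$ its vertices. Since $x_I$ is a perfect matching, $|B|=|W|$. Writing $S(J)=\bigcup_{r\in J}S_r$, we have
$$|S(J)|\ge |J|+1\qquad\text{whenever }\emptyset\ne J\subsetneq B. \tag{1}$$
Indeed, if $|S(J)|=|J|$, then $J$ fills $S(J)$ in every admissible configuration. By rule (a), no other robot is adjacent to $S(J)$, contradicting connectivity of the block.

Fix a block. For each dummy in it, enlarge $S_r$ to $W$, which preserves (1). Put $H_r=G_r[S_r]$, a connected graph. Within the block, a configuration means a bijection $x:B\to W$ with $x(r)\in S_r$.

*Frames.* Give each robot its own copy of the edges of $H_r$. These copies form a multigraph on $W$ in which every edge has one *owner*. Two parallel edges form a cycle of length two.

A *frame* is a forest on $W$ containing at most one edge of each owner. Robots with an edge in the frame are *tied*, and the others are *free*. A *spanning frame* is a frame that is a spanning tree. It has exactly one free robot.

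**Lemma 3.** *For every $\rho\in B$, a spanning frame with free robot $\rho$ exists and is computable in polynomial time.*

*Proof.* Rado's theorem [14] states that a family of sets in a matroid has an independent system of distinct representatives if and only if the union of any $j$ of the sets has rank at least $j$. Apply it to the sets $E(H_r)$, $r\neq\rho$, in the graphic matroid.

Let $J\subseteq B\setminus\{\rho\}$. Each $H_r$ is connected, so the components of $\bigcup_{r\in J}H_r$ partition $J$ into sets $J_1,\dots,J_k$. By (1), the union has rank
$$\sum_i(|S(J_i)|-1)\ge |J|.$$
We obtain a forest with $|W|-1$ edges. Matroid intersection [15] finds it in polynomial time. ∎

When every $H_r$ is complete, the existence statement is a theorem of Lovász [16]. We now connect frames with motion. A configuration *fits* a frame if every tied robot stands at an end of its edge.

**Lemma 4.** *If $x$ fits $F$, each tree of $F$ contains exactly one free robot. Each tied robot in that tree stands at the end of its edge farther from the free robot. In particular, $F$ and the positions of the free robots determine $x$.*

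*Proof.* The tied robots in a tree with $k$ vertices are exactly the owners of its $k-1$ edges. So one vertex $u$ holds a free robot. Direct each edge away from its owner's position. Every vertex except $u$ has outdegree one, so all edges point toward $u$. ∎

Suppose the current configuration fits $F$, and a free robot $r$ stands at the end $u$ of its own edge $e=uv$. Three operations preserve the fit.

- **Link.** If $u$ and $v$ are in different trees, add $e$ to $F$. No robot moves.
- **Pivot.** If they are in the same tree, add $e$ and remove any edge $f$ of the tree path between them. The owner of $f$ becomes free. No robot moves.
- **Cross.** If they are in the same tree, move $r$ to $v$, and move every other robot on the tree path one edge toward $u$. By Lemma 4, each uses its own edge. This is one relaxed step, rotating one cycle, and $F$ is unchanged.

Let $\ell$ be the sum of $|S_r|$ over the real robots in $B$. Choose $\rho_0\in B$, taking a dummy if the block has one. Let $T_0$ be a spanning frame with free robot $\rho_0$.

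**Lemma 5.** *From any configuration of the block, a relaxed plan reaching a configuration that fits $T_0$ is computable in polynomial time. It consists of at most $3\ell$ crossings if the block has no dummy, and at most $\ell+3|W|-2$ crossings otherwise.*

*Proof.* We maintain a frame $F$ that the configuration fits, initially without edges. We also maintain a target spanning frame $T$, initially $T_0$. The *root* $\rho$ is the robot with no edge in $T$. Every other robot $r$ has an edge $t(r)\in T$. Call $r$ *settled* if $t(r)\in F$, and *unsettled* otherwise.

**Procedure Settle.** While some robot $r\ne\rho$ is free in $F$, do the following. If $r$ stands at an end of $t(r)$, put $e=t(r)$. Otherwise, let $e$ be the first edge of a shortest path in $H_r$ from $r$ to the nearer end of $t(r)$.

1. If $e$ joins different trees, link $e$.
2. Otherwise, if $e=t(r)$, pivot $e$ in and an edge $f\notin T$ out. Such an $f$ exists because $T$ is acyclic.
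3. Otherwise, cross $e$.

Settle never removes an edge of $F\cap T$. To count its crossings, define $\varphi(r)$ for each unsettled robot. If $r$ is free, $\varphi(r)$ is its distance in $H_r$ from the nearer end of $t(r)$. If $r$ is tied, it is the larger of these distances for the two ends of its edge in $F$.

No operation increases $\varphi(r)$, and a crossing by $r$ decreases it. Every iteration therefore merges two trees, settles a robot, or decreases $\sum_r\varphi(r)$. Hence Settle terminates. At that point only $\rho$ is free, so $F$ is a spanning frame by Lemma 4.

**Procedure Visit($\rho$).** This is called when $F$ and $T$ are spanning frames with the same free robot $\rho$. Mark $\rho$. Take a closed walk around a spanning tree of $H_\rho$, starting at the position of $\rho$. For each edge $e$ of the walk, in order:

1. While the path in $F$ between the ends of $e$ contains an edge $f\notin T$, pivot $e$ in and $f$ out, and run Settle.
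2. Let $P\subseteq F\cap T$ be the resulting path. For each $f\in P$ whose owner $q$ is still unmarked, replace $f$ by $e$ in both $F$ and $T$, call Visit($q$), and then replace $e$ by $f$ in both.
3. Cross $e$, unless $\rho$ already stands at the next vertex of the walk.

The algorithm runs Settle and then Visit($\rho_0$). If $\rho_0$ is a dummy, it omits step 2.

*The operations are valid.* In each iteration of step 1, Settle settles the owner of $f$ and stops as soon as $\rho$ is free again. Thus the loop terminates, and $\rho$ stays at an end of $e$.

Every call of Visit restores $T$ and the position of its root, leaves that root free in $F$, and retains the edges that were in $F\cap T$ when it began. This follows by induction on the recursion, since the only point to check is the last replacement in step 2. The path $P-f+e$ lies in $F\cap T$ before Visit($q$), and hence after it. The robot $q$ has returned to an end of $f$. So the replacement is a valid pivot in $F$, and it restores $T$. Meanwhile $\rho$ is marked and settled, so it stays tied to $e$.

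No robot ever becomes unsettled, and the target edge of an unsettled robot never changes. Unsettled robots are tied whenever Visit makes a crossing. Consequently $\varphi$ is nonincreasing over the whole execution.

*The final frame is $T_0$.* Suppose first that $\rho_0$ is a dummy. After step 1, the ends of $e$ remain connected in $F\cap T_0$. The walk covers $W$, so finally $F=T_0$.

Now suppose there is no dummy. Let $A$ consist of the edges of $T_0$ whose owners are eventually marked. We claim that the ends of every walk edge are connected in $(W,A)$.

Consider the path $P$ for a walk edge $e$. All owners of its edges are marked by the end of step 2. Each edge of the current $T$ is either in $T_0$ or is the current walk edge of an enclosing call. Hence each edge of $P$ is in $A$ or is a walk edge at smaller recursion depth. The claim follows by induction on the depth.

For each marked robot $r$, the set $S_r$ therefore lies in one component of $(W,A)$. Let $K$ be the vertex set of the component containing $S_{\rho_0}$. Its $|K|-1$ edges have distinct marked owners, and their sets $S_r$ lie in $K$. Together with $\rho_0$, these are $|K|$ robots whose sets lie within $|K|$ vertices. By (1), they are all of $B$.

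Thus every robot is marked. Each robot other than $\rho_0$ was settled just before its visit, so none is unsettled at the end. Hence $F=T_0$.

*Counting.* All calls of Settle together make at most the initial value of $\sum_r\varphi(r)$ crossings. A real robot contributes less than $|S_r|$, and a dummy contributes at most one. Each robot $r$ is visited at most once, and step 3 of its visit makes at most $2(|S_r|-1)$ crossings. In the dummy case only $\rho_0$ is visited. This gives both bounds. The numbers of links and pivots are $O(|W|)$, so the running time is polynomial. ∎

**Proof of Theorem 2.** Necessity is Lemma 2. Conversely, suppose $x(r)\in S_r$ for all real robots, and place the dummies arbitrarily on the remaining vertices. The result is admissible by Lemma 2, so it restricts to a configuration of each block.

In a block, apply Lemma 5 to $x_I$ and to $x$, obtaining configurations $y$ and $y'$ that fit $T_0$. Move $\rho_0$ from $y(\rho_0)$ to $y'(\rho_0)$ by crossings along a shortest path in $H_{\rho_0}$. By Lemma 4, the result is $y'$. Then reverse the relaxed plan from $x$ to $y'$.

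This takes at most $7\ell\le7L$ steps in a block without dummies, and at most $2\ell+6|W|\le8L$ steps otherwise. Blocks are vertex-disjoint and can run in parallel. If there are no dummies at all, running them one after another takes at most $7L$ steps, each rotating one cycle. ∎

**Proof of Theorem 1.** By Lemma 1 and Theorem 2, the instance is feasible exactly when each robot $r$ can be assigned a distinct goal of its group lying in $S_r$. This is bipartite matching, and the same two results construct the plan. Also, by rule (a), every $v\in S_r$ is the position of $r$ in some admissible configuration. So a group can reach $v$ exactly when $v\in S_r$ for one of its robots. ∎

**Corollary 1.** *(i) Under the motion rules of Section II, $1\times1$ Rush Hour with fixed blocks is in P. (ii) In the model of [9] on an $N$-vertex tree, every reachable assignment is reachable by at most $8N^2$ swaps.*

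*Proof.* (i) The question is whether a designated horizontal car can reach the left edge of the board. Horizontal cars in a row keep their order. The answer is therefore yes exactly when it is the leftmost horizontal car of its row and the horizontal group can reach the first cell of that row.

(ii) Give each robot the subgraph induced by its permitted vertices, and apply Theorem 2. On a tree, every rotated cycle has length two. ∎

The bound on plan length cannot be improved beyond its constant.

**Theorem 3.** *There are arbitrarily large feasible DMPP instances, with two groups on a planar graph of maximum degree three, in which every plan has at least $N^2/16>L/7$ steps.*

*Proof.* The red network is a path with $3k$ vertices, of which $m_1,\dots,m_k$ are the middle ones. Its $k$ robots must move from the first third to the last third. The blue network is a new path $w_1,\dots,w_k$ together with the edges $w_im_i$. At the start and the goal, blue robots occupy all its vertices except $m_1$. Thus $N=4k$ and $L<7k^2$.

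The instance is feasible. The front red robot enters $m_1$ and advances by rotating the cycles $m_im_{i+1}w_{i+1}w_i$. It then goes to the farthest empty goal, the blue robots shift to vacate $m_1$, and the process repeats.

At any time, at most one red robot stands on the blue network. Each of the $k$ red robots must visit all $k$ middle vertices, so at least $k^2$ steps are needed. ∎

## IV. Intractability of Optimal Formulations

Dedicated lanes do not make optimization easy.

**Theorem 4.** *For each of the four objectives, DMPP is NP-hard with two groups on a planar graph.*

As in [1], we reduce from monotone planar 3-SAT, which is NP-hard [17], and encode a truth value by a direction of travel around a cycle. Each clause has at most three literals, all positive or all negative, and the variable–clause incidence graph is planar. After unit propagation, we may assume that each clause has $d\in\{2,3\}$ distinct variables.

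*Variable rings.* For a variable with $k\ge1$ occurrences, take a red cycle with $6k$ vertices. Make every third vertex a terminal, alternately a red start and a red goal. The terminals split the ring into $2k$ *segments* $s,a,b,g$, each read from its start $s$ to its goal $g$. Clockwise and counterclockwise segments alternate.

Every ring robot has distance at least three. If all have distance exactly three, the used segments match starts to goals, so they are all clockwise or all counterclockwise. We read clockwise as *false* and counterclockwise as *true*.

Draw the ring around the variable vertex, with one thin finger along each incident edge. Assign two consecutive segments to each finger. At the fingertip, place the edge $ab$ of the clockwise segment if the clause is positive, and of the counterclockwise segment otherwise. A tip segment is then used exactly when its literal is false.

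The tips at a clause have the same orientation, by monotonicity. With suitable indices modulo $d$, their inner vertices therefore surround the clause vertex in the cyclic order
$$a_1,b_1,a_2,b_2,\dots,a_d,b_d. \tag{2}$$

**Proof of Theorem 4.** *Time objectives.* For each clause, add a blue star with center $c$ and leaves $a_1,\dots,a_d$. One blue robot has start and goal $c$. Add a red path $s',c,u,g'$, whose other three vertices are new, with a robot going from $s'$ to $g'$. The graph is planar, and the two networks are edge-disjoint.

Every red robot has arrival time at least three. Every blue robot must leave $c$ and return, so it has arrival time at least two. Let $\Lambda$ be the sum of these lower bounds.

If the makespan is at most three, or the total time is at most $\Lambda$, every red robot moves in exactly the first three steps. At time one, red robots then occupy $c$ and the vertex $a_i$ of each false literal. The blue robot must be on some other leaf, so the clause has a true literal.

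Conversely, given a satisfying assignment, move all red robots without waiting. Each blue robot steps to the leaf of a true literal and immediately returns. This attains both bounds.

*Distance objectives.* For each clause, use instead a blue tree with center $c$ and $d$ legs $c,a_i,b_{i-1},z_i$, where $c$ and the $z_i$ are new. At the start and the goal, blue robots occupy all vertices of this tree except $c$. For each $i$, add a red path $s_i',z_i,g_i'$ with new ends and a robot going from $s_i'$ to $g_i'$. The networks are edge-disjoint, and (2) shows that the graph is planar.

Call the unique vertex of the blue tree without a blue robot its *gap*. Head-on collisions are forbidden, so the blue moves in one step shift a single path toward the gap. Each blue robot consequently stays on the edge leading from its start toward $c$. It moves exactly when the gap changes sides of that edge.

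The gap must visit every $z_i$ and return to $c$. Thus every blue robot has even distance, at least two. Let $\Lambda'$ be the sum of the lower bounds, three for each ring robot and two for every other robot.

Suppose the maximum distance is at most three, or the total distance is at most $\Lambda'$. Then ring robots have distance three and blue robots have distance two. The gap therefore lies in $\{a_i,b_{i-1},z_i\}$ during a single time interval $I_i$, and these intervals are disjoint. If literal $i$ is false, its red robot visits $a_i$ and then $b_i$, so $I_i$ precedes $I_{i+1}$. This cannot hold for all $i$ modulo $d$, so the clause is satisfied.

Conversely, take a satisfying assignment. Ring robots that use no tip go directly to their goals. Process the clauses one at a time, shifting indices cyclically so that literal $d$ is true. Move the gap from $c$ into leg $1$. Then, for $i=1,\dots,d$:

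1. Move the gap to $z_i$, let the red robot pass through $z_i$, and move the gap back to $a_i$.
2. If literal $i$ is false, its red robot enters $a_i$. Rotate $a_i\to b_i\to a_{i+1}\to c\to a_i$, and let that robot leave for its goal. The gap is now in leg $i+1$.
3. If literal $i$ is true, move the gap to $c$ and, if $i<d$, on into leg $i+1$.

Every robot meets its lower bound, so both distance bounds are attained. ∎

## V. Conclusion and Discussion

Theorem 1 also supplies membership in NP. In a feasible instance, the optimal makespan and maximum distance are at most $8L$, and the two optimal totals are at most $8nL$. After deleting steps in which no robot moves, an optimal plan for any of the objectives has at most $8nL$ steps. With Theorem 4, this gives the following.

**Theorem 5.** *For each of the four objectives, the decision version of DMPP is NP-complete, even with two groups on a planar graph.*

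Separating the groups' roads thus leaves optimization hard as long as they share intersections. It does not make feasibility hard, provided that robots may back up and move concurrently.

The main question left open is feasibility when different groups share some edges and cannot pass each other on them. The product structure fails there: two distinct robots on a common four-vertex path can each reach both middle vertices, but cannot reverse their order. We do not know whether that problem is in P.
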